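# Online Kernel Learning Can Attain Time-Averaged Conditional Coverage at the Batch Rate Under Arbitrarily Fast Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study unregularized online learning with a constant step size in a reproducing kernel Hilbert space, when an adaptive adversary may change the data distribution at every round. The error is the conditional mean of the loss derivative given the input, averaged over a window of $n$ rounds. For the quantile loss, it measures time-averaged conditional coverage. We bound its squared $L^2$ norm in expectation and on average over consecutive windows. On the $d$-dimensional torus, suppose that the conditional quantiles are $\alpha$-Hölder with $0<\alpha<1$, the conditional densities and first moments are bounded, and the input densities are bounded above and below and have smoothness $2\alpha$. The Matérn kernel of smoothness $\alpha$ then gives the rate $O(n^{-2\alpha/(2\alpha+d)})$. One run attains this rate for all $n$ at once, with no restriction on the speed or total amount of drift. No procedure whose predictions are bounded in mean has a better rate, even a batch procedure on i.i.d. data. The upper bound extends to other convex regression losses. For Lipschitz losses with coercive risks and any bounded continuous kernel whose space is dense in $L^2$, we also prove that the error tends to zero uniformly over all drifts in a family satisfying a compactness condition.**

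***Index Terms*— Conditional coverage, distribution drift, learning theory, online learning, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

Supervised learning seeks a function $f$ on an input space $X$ that predicts an output in $Y\subseteq\mathbb R$. Given a loss $V(y,a)$, convex in $a$, and a distribution $\rho$ on $X\times Y$, the usual objective is the generalization error $\mathcal E_\rho(f)=\int V(y,f(x))\,d\rho$. Kernel methods search the RKHS $(\mathcal H_K,\|\cdot\|_K)$ of a kernel $K$. We write $K_x=K(x,\cdot)$.

The standard batch method is Tikhonov regularization, which minimizes the empirical error plus $\lambda\|f\|_K^2$. Lin and Zhou [1] proved that, for many losses, one pass of gradient descent with decaying step sizes matches its capacity-independent rates up to a logarithm. They proposed capacity-dependent rates and non-i.i.d. sampling as further problems. We take up both, for a constant step size and data whose distribution is chosen by an adversary.

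*Definition 1:* Let $\mathcal P$ be a family of distributions on $X\times Y$. A *drift in $\mathcal P$* consists of a filtration $(\mathcal F_t)$, $\mathcal F_t$-measurable distributions $\rho_t\in\mathcal P$, and $\mathcal F_{t+1}$-measurable examples $(x_t,y_t)$ whose conditional law given $\mathcal F_t$ is $\rho_t$. The *online algorithm* with step size $\eta>0$ is

$$f_1=0,\qquad f_{t+1}=f_t-\eta V'_-(y_t,f_t(x_t))K_{x_t},\tag{1}$$

where $V'_-$ is the left derivative in the second variable.

The adversary may look at $f_t$ before choosing $\rho_t$, and consecutive distributions need not be close. In this generality no algorithm can make the excess generalization error of each round small. We therefore ask whether the equation that characterizes the best predictor holds on average over time.

Fix a probability measure $\mu$ on $X$, and let $q_\rho$ be the density of the input marginal of $\rho$ with respect to $\mu$. Put

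$$U_\rho(x,a)=\int V'_-(y,a)\,d\rho(y|x),\qquad G_\rho(x,a)=q_\rho(x)U_\rho(x,a).$$

When $U_\rho$ is continuous in $a$, a function $f$ minimizes $\mathcal E_\rho$ over all measurable functions exactly when $G_\rho(x,f(x))=0$ almost everywhere. We write $\|\cdot\|_r$ for the norm of $L^r(\mu)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$.

*Definition 2:* Let $g_t(x)=G_{\rho_t}(x,f_t(x))$, and let $\bar g_I=|I|^{-1}\sum_{t\in I}g_t$ for a window $I$ of rounds. With $I_i=\{(i-1)n+1,\dots,in\}$, the *conditional calibration error* over $m$ windows of length $n$ is

$$\mathcal C_{n,m}=\frac1m\sum_{i=1}^m\mathbb E\|\bar g_{I_i}\|_2^2.\tag{2}$$

The main example is the quantile loss $V(y,a)=(1-\tau)(a-y)_++\tau(y-a)_+$ with $0<\tau<1$. Here $U_\rho(x,a)=\rho(y<a|x)-\tau$. Thus (2) measures whether the predictions cover the output with frequency $\tau$ *conditionally on the input*.

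Summing (1) controls $\langle\bar g_I,h\rangle$ for test functions $h$ of moderate RKHS norm. It does not control $\|\bar g_I\|_2$, because the iterates could develop fine oscillations that those test functions miss. We show that monotonicity of the loss derivative prevents this. Under Hölder conditions on the torus, $\mathcal C_{n,m}$ obeys the bias–variance bound familiar from Tikhonov regularization with $n$ i.i.d. examples and $\lambda=1/(\eta n)$, for every $n$ simultaneously. For the quantile loss we prove a matching lower bound. For general kernels and Lipschitz losses we prove convergence under coercivity and compactness conditions.

Section II gives the assumptions and results, and Section III compares them with earlier work. Section IV proves the theorems from four lemmas, whose proofs are in the Appendix.

## II. Main Results

### A. Assumptions on the Kernel and Loss Function

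Throughout, $X$ is a complete separable metric space, $K$ is continuous, and $\kappa^2=\sup_xK(x,x)<\infty$. We assume $q_\rho\le B$ for all $\rho\in\mathcal P$, and we take $q_{\rho_t}$ and $U_{\rho_t}$ jointly measurable in their arguments and the past.

*Assumption 1:* There are $p\in[1,2]$ and $c_0,C_0>0$ such that, for all $\rho\in\mathcal P$ and all $x,y,a$,

$$|V'_-(y,a)|\le C_0(1+|a|^{p-1}),\qquad a\,G_\rho(x,a)\ge c_0|a|^p-C_0.\tag{3}$$

The first inequality is the growth condition of [1], and $p=1$ means that the loss is Lipschitz. The second is a coercivity condition: very large predictions are pushed back. Set

$$\eta_0=1\ \text{ if }p=1,\qquad \eta_0=\min\Big\{1,\frac{c_0}{4\kappa^2BC_0^2}\Big\}\ \text{ if }p>1.$$

### B. Assumptions on the Distributions

The next two assumptions are alternatives. Both concern the family $\mathcal P$ only, and neither restricts the order in which its members occur.

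*Assumption 2.a:* The input space is $X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure $\mu$, and $K$ is the periodic Matérn kernel of smoothness $\nu\in(0,1)$,

$$K(x,x')=\sum_{l\in\mathbb Z^d}(1+|l|^2)^{-s}e^{2\pi i\,l\cdot(x-x')},\qquad s=\nu+\frac d2.$$

There are $\alpha\in(0,1]$ with $\alpha<s$ and $b,L>0$ such that, for all $\rho\in\mathcal P$, $x\in X$, $h\in\mathbb R^d$ and $a,a'\in\mathbb R$,

$$|U_\rho(x,a)-U_\rho(x,a')|\le L|a-a'|,\tag{4}$$

$$U_\rho(x+h,a)\le U_\rho(x,a+L|h|^\alpha),\tag{5}$$

$$\begin{gathered}q_\rho(x)\ge b,\qquad |q_\rho(x+h)-q_\rho(x)|\le L|h|^\alpha,\\ |q_\rho(x+h)+q_\rho(x-h)-2q_\rho(x)|\le L|h|^{2\alpha}.\end{gathered}\tag{6}$$

The restriction $\alpha<s$ is automatic when $d\ge2$ or $\alpha\le\nu$. To interpret (5), let $V(y,a)=\psi(a-y)$ and let $F_\rho(\cdot|x)$ be the conditional distribution function. Then

$$U_\rho(x,a)=\int_0^1\psi'_-\big(a-F_\rho^{-1}(v|x)\big)\,dv.$$

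So (5) holds whenever every conditional quantile $x\mapsto F_\rho^{-1}(v|x)$ is $\alpha$-Hölder with constant $L$.

*Assumption 2.b:* The space $\mathcal H_K$ is dense in $L^2(\mu)$. The maps $x\mapsto G_\rho(x,\cdot)$, $\rho\in\mathcal P$, form a relatively compact subset of $\mathbb B=L^1(\mu;C[-\infty,\infty])$, where $C[-\infty,\infty]$ carries the supremum norm.

For a Lipschitz loss, the compactness condition holds for every finite family with $U_\rho(x,\cdot)$ continuous, and for the set of all mixtures of such a family. No smoothness in $x$ is then needed.

### C. Statement of the Results

**Theorem 1.** *Under Assumptions 1 and 2.a, let $0<\eta\le\eta_0$. For every drift in $\mathcal P$ and all $n,m\ge1$,*

$$\mathcal C_{n,m}\le C\left\{(\eta n)^{-\frac{2\alpha}{2\nu+d}}+\frac{(\eta n)^{\frac d{2\nu+d}}}{n}\right\},\tag{7}$$

*where $C$ depends only on $d,\nu,\alpha,p,b,B,L,c_0,C_0$.*

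With $\lambda=1/(\eta n)$ and $\beta=\alpha/s$, the expression in braces is $\lambda^\beta+\lambda^{-d/(2s)}/n$. This is the form of the capacity-dependent bounds for batch regularization [2]–[4]: an approximation error plus the effective dimension divided by the sample size.

**Corollary 2.** *Under Assumptions 1 and 2.a with $\nu=\alpha<1$, fix $\eta\in(0,\eta_0]$. There is $C_\eta$ such that, for every drift in $\mathcal P$ and all $n,m\ge1$,*

$$\mathcal C_{n,m}\le C_\eta\, n^{-\frac{2\alpha}{2\alpha+d}}.$$

A lower bound must exclude uninformative predictions, since predicting $+\infty$ a fraction $\tau$ of the time and $-\infty$ otherwise gives perfect coverage. It is enough to require bounded mean absolute predictions, a property that (1) has by Lemma 1 below.

Let $\mathcal P_\alpha$ consist of the laws with $x$ uniform on the torus and $y=f_*(x)+Z$. Here $Z$ is an independent standard normal variable, $\|f_*\|_\infty\le1$, and $|f_*(x+h)-f_*(x)|\le|h|^\alpha$. For the quantile loss this family satisfies (3)–(6).

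**Theorem 3.** *Let $V$ be the quantile loss, $\alpha\in(0,1]$, $R>0$ and $T=mn$. Consider any procedure that computes $f_1,\dots,f_T$ from the entire sample and independent randomness. Suppose that $T^{-1}\sum_t\mathbb E\|f_t\|_1\le R$ for every deterministic drift in $\mathcal P_\alpha$ that is constant on each window. Then for one such drift,*

$$\mathcal C_{n,m}\ge c\,n^{-\frac{2\alpha}{2\alpha+d}},$$

*where $c>0$ depends only on $d$ and $R$.*

For $m=1$ this is a lower bound for batch learning from i.i.d. data. Hence adversarial drift does not change the optimal rate.

Our last result needs no particular kernel and no smoothness.

**Theorem 4.** *Under Assumption 1 with $p=1$ and Assumption 2.b, for every fixed $\eta>0$,*

$$\lim_{n\to\infty}\ \sup_{m\ge1}\ \sup_{\text{drifts in }\mathcal P}\ \mathcal C_{n,m}=0.$$

*Example 1:* Take the space and kernel of Assumption 2.a. Suppose that $Y$ is bounded, (6) holds, and the conditional quantiles are uniformly $\alpha$-Hölder with $\alpha<s$. Then Theorem 1 applies to the least squares, asymmetric least squares and Huber losses. If the conditional densities are also uniformly bounded, it applies to $|y-a|^p$ for every $p\in[1,2]$.

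*Example 2:* For the logistic loss, $U_\rho(x,a)=(1+e^{-a})^{-1}-\rho(1|x)$. Suppose that $q_\rho$, $\rho(1|\cdot)$ and $\rho(-1|\cdot)$ are uniformly bounded away from zero and range over relatively compact subsets of $L^1(\mu)$. If $\mathcal H_K$ is dense, Theorem 4 applies. The predicted probabilities, averaged over a window with weights $q_{\rho_t}(x)$, then approach the class probability of that window's pooled distribution in the sense of (2).

*Remark 1:* Corollary 2 fails for step sizes $\eta_t\to0$. Take the quantile loss, and alternate between $y=Z+1$ and $y=Z-1$ in successive windows. For fixed $n$, the iterates become nearly constant over any two adjacent windows. With $\Phi$ the normal distribution function,

$$\liminf_{m\to\infty}\mathcal C_{n,m}\ge\tfrac12\inf_a\big\{(\Phi(a-1)-\tau)^2+(\Phi(a+1)-\tau)^2\big\}>0,$$

and this bound does not depend on $n$.

### D. Coverage Problem

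For the quantile loss, (1) reads

$$f_{t+1}=f_t+\eta\big(\tau-\mathbf 1\{y_t<f_t(x_t)\}\big)K_{x_t}.$$

This is the kernel form of the quantile tracker used in online conformal prediction [12]. Hold the run fixed, draw $t$ uniformly from a window $I$, and draw a fresh example from $\rho_t$. For continuous conditional laws, the probability that $y\le f_t(x)$ given $x$ is

$$\operatorname{Cov}_I(x)=\frac{\sum_{t\in I}q_{\rho_t}(x)F_{\rho_t}(f_t(x)|x)}{\sum_{t\in I}q_{\rho_t}(x)}.$$

If $q_\rho\ge b$, then $|\operatorname{Cov}_I-\tau|\le|\bar g_I|/b$. If also $\int|y|\,d\rho(y|x)$ is uniformly bounded, Markov's inequality gives Assumption 1 with $p=1$. Condition (4) says that the conditional densities are at most $L$. Corollary 2 therefore gives the following.

**Corollary 5.** *On the torus, suppose that the members of $\mathcal P$ satisfy (6), have uniformly bounded conditional densities and first absolute moments, and have uniformly $\alpha$-Hölder conditional quantiles, where $0<\alpha<1$. Run (1) with the quantile loss, the Matérn kernel with $\nu=\alpha$, and a fixed $\eta\le1$. For every drift in $\mathcal P$ and all $n,m\ge1$,*

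$$\frac1m\sum_{i=1}^m\mathbb E\|\operatorname{Cov}_{I_i}-\tau\|_2^2\le C_\eta\,n^{-\frac{2\alpha}{2\alpha+d}}.$$

No lower bound on the conditional densities is required. The same run also satisfies the usual regret inequality [9]: its expected average loss over $T$ rounds exceeds that of any fixed $f\in\mathcal H_K$ by at most $\|f\|_K^2/(2\eta T)+\eta\kappa^2/2$.

## III. Related Work and Discussion

For i.i.d. data, unregularized online learning with general convex losses is analyzed in [1] and [5]. Capacity-dependent rates are known for least squares [6], [7], and for a truncated kernel algorithm with general losses [8]. These results concern the distance or excess error relative to a fixed target. Our criterion is different, and we do not claim that individual iterates converge. With a constant step size, their coverage oscillates even when there are no inputs [22, Th. 8.8].

Dynamic regret bounds [9], [10] allow a moving target. They are informative when its total variation is sublinear in time, whereas here it may be linear.

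Online conformal prediction gives long-run marginal coverage for arbitrary sequences [11], [12]. Conditional versions cover a prescribed collection of groups [13], [14], or test functions from an RKHS with guarantees that depend on the test function or the kernel [15], [16]. Angelopoulos, Jordan and Tibshirani [14] identified the general principle, *gradient equilibrium*: averaged gradients vanish under constant step sizes. Our coercivity condition is close to their restorative condition. A population version under drift is considered in [17].

The guarantees in [11]–[16] need fewer distributional assumptions than ours. Our conclusion is of a stronger kind, since $\|\bar g_I\|_2$ bounds $|\int_A\bar g_I\,d\mu|$ simultaneously for all measurable sets $A$. Some assumption is unavoidable, because informative finite-sample conditional coverage is impossible in a distribution-free setting [20], [21].

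For one prescribed $n$, the exponent in Corollary 5 is also what a bias–variance calculation gives for scalar trackers on a partition tuned to $n$. Such a partition is too coarse for longer windows and too fine for shorter ones. To our knowledge, Corollary 5 is the first conditional coverage guarantee under unrestricted drift speed that is optimal at all window lengths.

The closest precursor of Theorem 4 is due to Babichev and Bach [18]. For i.i.d. data and exponential family models, they argued that averaging the predictions of constant-step gradient descent is consistent with a universal kernel. Their argument starts from a stationary distribution of the iterates. A related moment-matching property underlies herding [19]. We assume no stationary distribution, and under drift none need exist.

The proofs borrow several classical tools. Lemma 2 adapts the method of difference quotients [23]. The proof of Theorem 4 ends with a form of Minty's monotonicity argument [24], and Theorem 3 uses Assouad's construction [25]. The step that gives all window lengths at once is the combination of Lemmas 3 and 4.

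Several questions remain. Our bounds are averages over windows, and we do not know whether they hold for each window separately. The rates are limited to the torus and to $\alpha\le1$, and Corollary 2 uses a kernel matched to $\alpha$. We also do not know whether the second-difference condition in (6) is needed.

## IV. Proof of Main Results

Let $L_Kg=\int g(x)K_x\,d\mu(x)$, so that $\langle L_Kg,f\rangle_K=\langle g,f\rangle$ for $f\in\mathcal H_K$. With $v_t=V'_-(y_t,f_t(x_t))$, the algorithm becomes

$$f_{t+1}=f_t-\eta L_Kg_t+\varepsilon_t,\qquad \varepsilon_t=-\eta\big(v_tK_{x_t}-\mathbb E[v_tK_{x_t}|\mathcal F_t]\big).\tag{8}$$

Put $u_t(x)=U_{\rho_t}(x,f_t(x))$ and $N_t=1+\|f_t\|_p^p$. For a horizon $T$, write $\mathbb A[Z_t]=T^{-1}\sum_{t=1}^T\mathbb EZ_t$.

In Sections IV-A to IV-D and the Appendix, $C$ denotes constants with the dependence stated in Theorem 1. Let $p'$ be the exponent conjugate to $p$. Since $2p-2\le p$, (3) gives

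$$\mathbb E[v_t^2|\mathcal F_t]\le4BC_0^2N_t,\qquad \|u_t\|_2^2+\|u_t\|_{p'}\|f_t\|_p\le CN_t.\tag{9}$$

### A. Preliminary Lemmas

**Lemma 1.** *Under Assumption 1, $\mathbb A[N_t]\le C$ for all $T$ and all $\eta\le\eta_0$. If $p=1$, this holds for every $\eta>0$ with a constant that also depends on $\eta$.*

Under Assumption 2.a, let $\Delta_hf(x)=f(x+h)-f(x)$ and define

$$W_t(h)=\int|\Delta_hu_t|\,|\Delta_hf_t|\,d\mu,\qquad \vartheta(r)=r^{2\alpha}+\eta r^{2\nu}.$$

**Lemma 2.** *Under the conditions of Theorem 1, for all $T$ and $h\in\mathbb R^d$,*

$$\mathbb A[W_t(h)]\le C\vartheta(|h|),\qquad \mathbb A\big[\|\Delta_hg_t\|_2^2\big]\le C\vartheta(|h|).$$

Lemma 2 does not bound the increments of $f_t$ itself, which could be large where the conditional risk has no curvature. The next lemma lets us work with the product $W_t$ alone.

### B. Deriving Window Bounds From Products

**Lemma 3.** *Let real numbers satisfy $a_{t+1}=a_t-w_t+e_t$ for $t$ in a window $I$. Let $e^*$ be the largest value of $|\sum_{t\in I'}e_t|$ over subwindows $I'$ of $I$. Then*

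$$\Big(\sum_{t\in I}w_t\Big)^2\le27\sum_{t\in I}|a_tw_t|+3(e^*)^2+3\sum_{t\in I}w_t^2.$$

The right side has no separate term for the value of $a_t$ at the start of the window. This is what makes our bounds independent of the time already elapsed.

### C. Error Decomposition

We split $\bar g_I$ into frequency bands. Fix a smooth even function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ for $|l|\le1$ and $0$ for $|l|\ge2$. Put $\chi_0=\varphi$ and $\chi_j(l)=\varphi(2^{-j}l)-\varphi(2^{1-j}l)$ for $j\ge1$. Let $P_j$ be the Fourier multiplier with symbol $\chi_j$, and let $\widetilde P_j=2^{2sj}P_jL_K$.

The $\chi_j$ sum to one and have bounded overlap. On the support of $\chi_j$, the factor $2^{2sj}(1+|l|^2)^{-s}$ lies between two positive constants. Parseval's identity gives

$$\begin{gathered}\|g\|_2^2\le C\sum_{j\ge0}\|P_jg\|_2^2,\qquad \|P_jK_x\|_2^2\le C2^{j(d-4s)},\\ C^{-1}\|P_jg\|_2\le\|\widetilde P_jg\|_2\le C\|g\|_2.\end{gathered}\tag{10}$$

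In the variable $2^{-j}l$, the symbols of $P_j$ and $\widetilde P_j$ have uniformly bounded supports and derivatives. Both operators are therefore convolutions over $\mathbb R^d$ with even kernels bounded in absolute value by

$$\Psi_j(h)=C2^{jd}(1+2^j|h|)^{-d-3}.$$

For $j\ge1$ these kernels have integral zero.

**Lemma 4.** *Under the conditions of Theorem 1, for all $T$ and $j\ge0$,*

$$\mathbb A\big[\|P_jg_t\|_2^2\big]\le C\vartheta(2^{-j}),\qquad \mathbb A\Big[\int|P_jf_t|\,|\widetilde P_jg_t|\,d\mu\Big]\le C\vartheta(2^{-j}).$$

### D. Proof of Theorem 1

Take $T=mn$ and put $E_j=m^{-1}\sum_i\mathbb E\|P_j\bar g_{I_i}\|_2^2$. By (10), $\mathcal C_{n,m}\le C\sum_jE_j$. Jensen's inequality and Lemma 4 give a first bound,

$$E_j\le C\vartheta(2^{-j}).\tag{11}$$

If $\eta n<1$, summing (11) proves (7). Assume from now on that $\eta n\ge1$.

For a second bound, fix $j$, a point $x$ and a window $I$. By (8), Lemma 3 applies to

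$$a_t=P_jf_t(x),\qquad w_t=\eta2^{-2sj}\widetilde P_jg_t(x),\qquad e_t=P_j\varepsilon_t(x).$$

The $e_t$ are martingale differences. Doob's inequality, (9) and (10) yield

$$\int\mathbb E(e^*)^2\,d\mu\le16\sum_{t\in I}\mathbb E\|P_j\varepsilon_t\|_2^2\le C\eta^22^{j(d-4s)}\sum_{t\in I}\mathbb EN_t.$$

Since $\|\widetilde P_jg_t\|_2^2\le CN_t$, the last expression also bounds $\int\mathbb E\sum_{t\in I}w_t^2\,d\mu$. Moreover,

$$\sum_{t\in I}w_t=\eta n2^{-2sj}\widetilde P_j\bar g_I(x).$$

Integrate the inequality of Lemma 3 and divide by $(\eta n2^{-2sj})^2$ to obtain

$$\mathbb E\|\widetilde P_j\bar g_I\|_2^2\le\frac Cn\sum_{t\in I}\mathbb E\left[\frac{2^{2sj}}{\eta n}\int|P_jf_t|\,|\widetilde P_jg_t|\,d\mu+\frac{2^{jd}}nN_t\right].$$

Now average over the $m$ windows, and use (10) and Lemmas 1 and 4. Since $2s-2\nu=d$,

$$E_j\le C\left\{\frac{2^{2(s-\alpha)j}}{\eta n}+\frac{2^{jd}}n\right\}.\tag{12}$$

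Let $J\ge0$ be the largest integer with $2^{2sJ}\le\eta n$. Use (12) for $j\le J$ and (11) for $j>J$. The sums are geometric, because $\alpha<s$, and so

$$\mathcal C_{n,m}\le C\Big\{(\eta n)^{-\alpha/s}+\frac{(\eta n)^{d/(2s)}}n+\eta(\eta n)^{-\nu/s}\Big\}.$$

The last two terms are equal. This proves (7), and setting $\nu=\alpha$ gives Corollary 2. $\square$

### E. Proof of Theorem 3

Let $N=\lceil n^{1/(2\alpha+d)}\rceil$ and $\delta=N^{-\alpha}/10$. Divide $[0,1]^d$ into cubes of side $1/N$. On the $j$th cube, let $\psi_j(x)$ be the minimum of $1$ and $4N$ times the distance from $x$ to the boundary of that cube. Set $\psi_j=0$ elsewhere. Then $\psi_j=1$ on the concentric cube of half the side. The union $A$ of these inner cubes has measure $2^{-d}$.

For each window draw independent uniform signs $\sigma_j$, and use $f_*=\delta\sum_j\sigma_j\psi_j$ throughout that window. Since

$$|\Delta_hf_*|\le\delta\min\{2,4N|h|\}\le|h|^\alpha,$$

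the resulting laws belong to $\mathcal P_\alpha$.

Given the whole sample, the posterior log-odds of the sign $\sigma_j$ of window $I$ is $\Lambda=2\delta\sum_{t\in I}\psi_j(x_t)y_t$. As $\delta^2nN^{-d}\le1/100$,

$$\mathbb E|\Lambda|\le2\delta^2nN^{-d}+2\delta(nN^{-d})^{1/2}<\tfrac14.$$

So $|\Lambda|\le1$ with probability at least $3/4$. On this event the product of the two posterior probabilities is at least $e/(1+e)^2>1/6$.

Choose a window $I$ and a point $x\in A$ uniformly and independently, and let $j$ index the cube containing $x$. Put $M=2^{d+3}R$. The expected fraction of rounds $t\in I$ with $|f_t(x)|>M$ is at most $2^dR/M=1/8$. Thus, with probability at least $3/4$, at least half of the rounds in $I$ have $|f_t(x)|\le M$.

With probability at least $1/2$, both events occur. Condition on the sample, the procedure's randomness, $I$ and $x$. Then

$$\bar g_I(x)=\frac1n\sum_{t\in I}\Phi\big(f_t(x)-\sigma_j\delta\big)-\tau$$

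has two possible values. On the two events they differ by at least $\delta\Phi'(M+1)$, so the conditional variance is at least $\delta^2\Phi'(M+1)^2/6$.

The average of $\mathcal C_{n,m}$ over all signs is therefore at least $2^{-d}\delta^2\Phi'(M+1)^2/12$, and some choice of signs attains this bound. Since $N\le2n^{1/(2\alpha+d)}$, the theorem follows. $\square$

### F. Proof of Theorem 4

Here $v_t$ and $g_t$ are uniformly bounded. Constants $C$ may depend on $\eta,\kappa,B,c_0,C_0$.

Suppose that the theorem fails. Then there are $\epsilon>0$, integers $n_k\to\infty$ and $m_k$, and drifts with $\mathcal C_{n_k,m_k}\ge\epsilon$. Let $S$ be uniform on $\{1,\dots,T_k\}$, where $T_k=m_kn_k$. Let $\xi$ have law $\mu$, and take $S$, $\xi$ and the $k$th run independent. Write $\mathbb E_k$ for the joint expectation. For $j\ge0$ define

$$G_j=G_{\rho_{S+j}},\quad D_j=f_{S+j}-f_S,\quad r_j=f_{S+j}(\xi),\quad \gamma_j=G_j(\xi,r_j).$$

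Let $\omega=(G_j,D_j)_{j\ge0}$ and $\bar\gamma_n=n^{-1}\sum_{j<n}\gamma_j$. Note that $r_j=r_0+D_j(\xi)$.

For fixed $n$, the mean of $g_t$ over a window of length $n_k$ differs by at most $Cn/n_k$ from the average of the length-$n$ means that start in that window. Jensen's inequality gives

$$\liminf_k\mathbb E_k\bar\gamma_n^2\ge\epsilon\qquad\text{for every }n.\tag{13}$$

*Step 1: A stationary limit.* The $G_j$ lie in a fixed compact set $\mathcal G\subset\mathbb B$. Each increment $D_{j+1}-D_j$ is a bounded multiple of $K_x$ at a point whose law is at most $B\mu$, so the increments are tight in $\mathcal H_K$. Lemma 1 bounds $\mathbb E_k|r_0|$. Along a subsequence, $(\omega,\xi,r_0)$ thus converges in law. Write $\mathbb E_\infty$ for expectation in the limit. There, $\xi$ has law $\mu$ and is independent of $\omega$, and $\mathbb E_\infty|r_0|<\infty$.

In the limit, define $r_j=r_0+D_j(\xi)$ and $\gamma_j=G_j(\xi,r_j)$. The convergence holds jointly with these variables. For $r_j$ this follows from continuity.

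For $\gamma_j$, fix $\delta>0$ and cover $\mathcal G$ by finitely many open $\delta$-balls whose centers $G^{(i)}$ are bounded continuous maps from $X$ to $C[-\infty,\infty]$. Let $(\theta_i)$ be a subordinate partition of unity on $\mathcal G$. Then $\sum_i\theta_i(G_j)G^{(i)}(\xi,r_j)$ is a continuous function of $(\omega,\xi,r_0)$. Since $\xi$ is independent of $\omega$, this function is within $\delta$ of $\gamma_j$ in mean, for every $k$ and in the limit. Letting $\delta\to0$ proves the claim.

The laws of $S$ and $S+1$ differ by $1/T_k$ in total variation. Hence the limiting sequence $(r_j,\gamma_j)_{j\ge0}$ is stationary. By Birkhoff's theorem, $\bar\gamma_n$ converges almost surely to a bounded shift-invariant variable $\Gamma$. By (13), $\mathbb E_\infty\Gamma^2\ge\epsilon$. We shall show that $\Gamma=0$.

*Step 2: The quantity $d_n=n^{-1}\mathbb E_\infty\|D_n\|_K^2$ tends to zero.* Before passing to the limit, (8) gives

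$$D_n=M_n-\eta nL_K\bar g,\qquad M_n=\sum_{j<n}\varepsilon_{S+j},\qquad \bar g=\frac1n\sum_{j<n}g_{S+j}.\tag{14}$$

The operator $L_K$ is positive and of trace class on $\mathcal H_K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, let $\Pi$ project onto the first $N$ eigenvectors, and put $\ell_N=\sum_{i>N}\lambda_i$. Then

$$\mathbb E_k\|M_n\|_K^2\le Cn,\qquad \mathbb E_k\|M_n-\Pi M_n\|_K^2\le Cn\ell_N,\qquad \|\Pi D_n\|_K^2\le\frac{\|D_n\|_2^2}{\lambda_N}.$$

Take the inner product of (14) with $D_n$, split $\langle D_n,M_n\rangle_K$ using $\Pi$, and apply the Cauchy–Schwarz inequality. For fixed $n$ the remaining variables are bounded, so we may pass to the limit:

$$d_n\le C\left(\frac{\mathbb E_\infty(r_n-r_0)^2}{n\lambda_N}\right)^{1/2}+C(\ell_Nd_n)^{1/2}-\eta\,\mathbb E_\infty[\bar\gamma_n(r_n-r_0)].\tag{15}$$

By stationarity, the variables $r_n-r_0$ are uniformly integrable. Also, $(r_n-r_0)^2/n$ is at most $C|r_n-r_0|$ and tends to zero in probability. So the first term of (15) tends to zero.

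Shift invariance gives $\mathbb E_\infty[\Gamma(r_n-r_0)]=0$. The expectation in the last term thus equals $\mathbb E_\infty[(\bar\gamma_n-\Gamma)(r_n-r_0)]$, which tends to zero by uniform integrability. It follows that $\limsup_nd_n\le C\ell_N$. Since $\ell_N$ can be made arbitrarily small, $d_n\to0$.

*Step 3: Two relations for $\Gamma$.* Let $\phi$ be a bounded continuous function of $\omega$, and let $h\in\mathcal H_K$. By (14),

$$\mathbb E_k[\phi(\omega)h(\xi)\bar\gamma_n]=\frac1{\eta n}\mathbb E_k\big[\phi(\omega)\langle h,M_n-D_n\rangle_K\big].$$

Let $k\to\infty$ and then $n\to\infty$. Step 2 gives $\mathbb E_\infty[\phi(\omega)h(\xi)\Gamma]=0$. The law of $(\omega,\xi)$ is a product and $\mathcal H_K$ is dense in $L^2(\mu)$, so these test functions span a dense subspace of its $L^2$ space. Hence

$$\mathbb E_\infty[\Gamma\,|\,\omega,\xi]=0.\tag{16}$$

Next, (14) and $\mathbb E_k\langle f_S,M_n\rangle_K=0$ give

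$$2\eta n\,\mathbb E_k[\bar\gamma_nr_0]=\mathbb E_k\|D_n\|_K^2-\mathbb E_k\big[\|f_{S+n}\|_K^2-\|f_S\|_K^2\big]\le\mathbb E_k\|D_n\|_K^2+\frac{Cn^3}{T_k}.$$

The inequality follows by telescoping, using $\|f_t\|_K\le Ct$. By (3), $\gamma_jr_j\ge-C_0$. Since $|r_j-r_0|\le Cj$, we have $\bar\gamma_nr_0\ge-Cn$. Fatou's lemma for convergence in law now yields $\mathbb E_\infty[\bar\gamma_nr_0]\le d_n/(2\eta)$. By dominated convergence,

$$\mathbb E_\infty[\Gamma r_0]\le0.\tag{17}$$

*Step 4: Monotonicity.* Almost surely $\Gamma=H(\omega,\xi,r_0)$, where

$$H(\omega,x,a)=\limsup_{n\to\infty}\frac1n\sum_{j<n}G_j\big(x,a+D_j(x)\big)$$

is nondecreasing in $a$. Let $r_0'$ be a conditionally independent copy of $r_0$ given $(\omega,\xi)$, and put $\Gamma'=H(\omega,\xi,r_0')$. By (16), $\Gamma r_0'$ and $\Gamma'r_0$ have mean zero. Thus (17) gives

$$\mathbb E_\infty[(\Gamma-\Gamma')(r_0-r_0')]=2\,\mathbb E_\infty[\Gamma r_0]\le0.$$

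The integrand is nonnegative, so it vanishes almost surely. As $r_0=r_0'$ also implies $\Gamma=\Gamma'$, we get $\Gamma=\Gamma'$ almost surely. Using (16) once more,

$$\mathbb E_\infty\Gamma^2=\mathbb E_\infty[\Gamma\Gamma']=\mathbb E_\infty\big[(\mathbb E_\infty[\Gamma|\omega,\xi])^2\big]=0.$$

This contradicts Step 1. $\square$

## Appendix

*Proof of Lemma 1:* Expanding (1) and using (3),

$$\mathbb E\|f_{t+1}\|_K^2\le\mathbb E\|f_t\|_K^2-2\eta\big(c_0\mathbb EN_t-c_0-C_0\big)+\eta^2\kappa^2\mathbb Ev_t^2.$$

Summing over $t$, with $f_1=0$, gives

$$2c_0\,\mathbb A[N_t]\le2(c_0+C_0)+\eta\kappa^2\mathbb A[v_t^2].$$

If $p=1$, then $v_t^2\le4C_0^2$. If $p>1$ and $\eta\le\eta_0$, the last term is at most $c_0\mathbb A[N_t]$ by (9). The claim follows in both cases. $\square$

*Proof of Lemma 2:* Fix $t$ and $h$, drop them from the notation, and put $\delta=L|h|^\alpha$.

*Pointwise bounds.* Apply (5) in both directions, together with (4). This gives

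$$|U(x+h,a)-U(x,a)|\le L\delta,\qquad |\Delta u|\le L(|\Delta f|+\delta).\tag{18}$$

If $\Delta f(x)>\delta$, then monotonicity and (5) give

$$u(x+h)\ge U(x+h,f(x)+\delta)\ge u(x).$$

In the same way, $\Delta f<-\delta$ implies $\Delta u\le0$. If $|\Delta f|\le\delta$, then $|\Delta u\,\Delta f|\le2L\delta^2$ by (18). In all cases,

$$\Delta u\,\Delta f\ge|\Delta u\,\Delta f|-4L\delta^2.\tag{19}$$

*The input density.* Since $g=qu$,

$$\Delta g=q(\cdot+h)\Delta u+u\,\Delta q.\tag{20}$$

To treat the second term, let $Q(x)=\int_0^{f(x)}U(x,a)\,da$, so that $\|Q\|_1\le CN$. We have

$$\Delta Q(x)=\int_0^{f(x+h)}\big[U(x+h,a)-U(x,a)\big]da+\int_{f(x)}^{f(x+h)}U(x,a)\,da.$$

For $a$ between $f(x)$ and $f(x+h)$, monotonicity and (18) give $|U(x,a)-u(x)|\le|\Delta u(x)|+L\delta$. Therefore

$$\|\Delta Q-u\,\Delta f\|_1\le W+3L\delta\|f\|_1.$$

By translation invariance and (6),

$$|\langle\Delta q,\Delta Q\rangle|=|\langle2q-q(\cdot+h)-q(\cdot-h),Q\rangle|\le C|h|^{2\alpha}N.$$

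Combine these estimates with (19), (20) and $|\Delta q|\le\delta$ to obtain

$$\langle\Delta g,\Delta f\rangle\ge(b-\delta)W-C|h|^{2\alpha}N.\tag{21}$$

*The energy estimate.* Since $0<\nu<1$,

$$\|\Delta_hK_x\|_K^2=\sum_l(1+|l|^2)^{-s}|e^{2\pi i\,l\cdot h}-1|^2\le C|h|^{2\nu}.$$

The operator $\Delta_h$ commutes with $L_K$. Applying it to (1) and using (9),

$$\mathbb E\|\Delta_hf_{t+1}\|_K^2\le\mathbb E\|\Delta_hf_t\|_K^2-2\eta\,\mathbb E\langle\Delta_hg_t,\Delta_hf_t\rangle+C\eta^2|h|^{2\nu}\mathbb EN_t.$$

Summation and Lemma 1 give $\mathbb A[\langle\Delta_hg_t,\Delta_hf_t\rangle]\le C\eta|h|^{2\nu}$. If $\delta\le b/2$, the first claim follows from (21). If $\delta>b/2$, then $\vartheta(|h|)$ is bounded below, and the claim follows from $W\le4\|u\|_{p'}\|f\|_p\le CN$.

Finally, (18) implies $|\Delta u|^2\le2L|\Delta u\,\Delta f|+L^2\delta^2$, and (20) implies $|\Delta g|\le B|\Delta u|+\delta|u|$. The second claim follows from the first, (9) and Lemma 1. $\square$

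*Proof of Lemma 3:* Put $A=\sum_{t\in I}|a_tw_t|$ and fix $R>0$. The rounds with $|a_t|>R$ contribute at most $A/R$ to $\sum|w_t|$.

If some round has $|a_t|\le R$, let $i$ and $j$ be the first and last such rounds. Then

$$\Big|\sum_{t=i}^{j-1}w_t\Big|=\Big|a_i-a_j+\sum_{t=i}^{j-1}e_t\Big|\le2R+e^*.$$

Every round before $i$ or after $j$ has $|a_t|>R$. In either case,

$$\Big|\sum_{t\in I}w_t\Big|\le\frac AR+2R+e^*+\max_{t\in I}|w_t|.$$

Take $R=\sqrt A$, or let $R\to0$ if $A=0$, and square. $\square$

*Proof of Lemma 4:* For $j=0$, both claims follow from Young's and Hölder's inequalities, (9) and Lemma 1. Let $j\ge1$. Since $\alpha,\nu\le1$,

$$\vartheta(|h|+|h'|)\le(1+2^j|h|)^2(1+2^j|h'|)^2\,\vartheta(2^{-j}).$$

Consequently,

$$\int\Psi_j(h)\vartheta(|h|)\,dh+\iint\Psi_j(h)\Psi_j(h')\vartheta(|h|+|h'|)\,dh\,dh'\le C\vartheta(2^{-j}).\tag{22}$$

The kernel of $P_j$ has integral zero, so $|P_jg_t|^2\le C\int\Psi_j(h)|\Delta_hg_t|^2dh$. The first claim follows from Lemma 2 and (22).

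For the second claim, we have

$$|P_jf_t|\le\int\Psi_j(h')|\Delta_{h'}f_t|\,dh',\qquad |\widetilde P_jg_t|\le B\int\Psi_j(h)|\Delta_hu_t|\,dh+C2^{-2\alpha j}|u_t|.\tag{23}$$

The second inequality uses (20). Because the kernel is even, $\Delta_hq$ may be replaced there by $(\Delta_hq+\Delta_{-h}q)/2$, which (6) controls. The last term of (23) contributes at most $C2^{-2\alpha j}\|u_t\|_{p'}\|f_t\|_p\le C2^{-2\alpha j}N_t$ to the integral of the product.

The remaining term contains increments in two different directions. For any real numbers $a_0,a_1,a_2$ and $z_0,z_1,z_2$,

$$|z_1-z_0|\,|a_2-a_0|\le4\sum_{0\le i<k\le2}|z_i-z_k|\,|a_i-a_k|.\tag{24}$$

Indeed, the pair $(0,1)$ suffices if $|a_1-a_0|\ge|a_2-a_0|/2$, and the pair $(0,2)$ suffices if $|z_2-z_0|\ge|z_1-z_0|/2$. If neither holds, then $|a_2-a_1|\ge|a_2-a_0|/2$ and $|z_2-z_1|\ge|z_1-z_0|/2$, so the pair $(1,2)$ suffices.

Apply (24) to the values of $f_t$ and $u_t$ at $x$, $x+h$ and $x+h'$, and integrate over $x$:

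$$\int|\Delta_hu_t|\,|\Delta_{h'}f_t|\,d\mu\le4\big[W_t(h)+W_t(h')+W_t(h-h')\big].$$

By Lemma 2, the average $\mathbb A$ of the right side is at most $C\vartheta(|h|+|h'|)$. Together with (22), (23) and Lemma 1, this proves the second claim. $\square$
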